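# Beyond the Hyperbox: Factorially Many Virtual Points in the Score Flow of Minimum-Norm Shallow Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score flow of a minimum-norm shallow ReLU denoiser can converge to *virtual points*, which are stable stationary points outside the training set. For $N$ training points that are orthogonal or form an obtuse simplex, Zeno et al. (2025) proved that every stable point is a sum of training points, so there are at most $2^{N-1}$. We show that this description does not extend, and that the extremal count is $N^{\Theta(N)}$. For orthonormal data augmented by sign flips, $\{\pm e_1,\dots,\pm e_d\}$, we find all minimizers at low noise. They are indexed by the three-wise independent distributions on $\{\pm1\}^d$. As the noise vanishes, one of them has no virtual points, another has at least $(d-O(\log d))!$, and each has at most $2\cdot d!$. We then construct datasets whose minimizer is unique and has $N^{\Omega(N)}$ virtual points. A unique minimizer never has more than $N^{O(N)}$.

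## 1. Introduction

A diffusion model generates a sample by following a vector field built from a trained denoiser. The attractors of this field are the points to which the model is drawn. Some are training points, and these account for memorization. The others are created by the inductive bias of the network.

Zeno et al. (2025) computed these attractors for shallow ReLU denoisers of minimal representation cost. When the data consist of the origin and $N-1$ orthogonal points, the stable stationary points of the score flow are the $2^{N-1}$ partial sums of the data. They are the vertices of a hyperbox, on which the probability flow ends. For an obtuse simplex, the stable points are a subset of the partial sums. This suggests that a min-cost denoiser creates new samples by adding training samples together.

We ask how far this picture can be extended. Must a virtual point be a sum? Is the number of virtual points at most exponential in $N$? Does minimizing the cost determine whether they exist at all? The answer to all three questions is no, already for orthonormal data with sign flips.

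**Our Contributions.** We use the model, the interpolation constraint and the notion of stability of Zeno et al. (2025).

- **Signed orthogonal data.** We characterize all min-cost denoisers for $\{\pm e_i\}_{i=1}^d$, in an asymptotically sharp range of noise levels (Theorem 3.1). At low noise, the smallest number of stable points is $2d$, and the largest lies between $(d-O(\log d))!$ and $2\cdot d!$ (Theorem 3.2).
- **Unique minimizers.** We solve the min-cost problem for a new class of datasets, in which a more general polytope replaces the hyperbox (Theorem 4.3). We use this class to show that the maximal number of stable points of a unique minimizer is $N^{\Theta(N)}$ (Theorem 4.4).

## 2. Setup and Review of Previous Results

We consider finite-width networks with a skip connection,
$$h(y)=\sum_{k} a_k[w_k^\top y-b_k]_+ +Vy+c,\qquad y\in\mathbb R^d. \tag{1}$$
The *representation cost* $R(h)$ is the infimum of $\frac12\sum_k(\|a_k\|^2+\|w_k\|^2)$, or equivalently of $\sum_k\|a_k\|\|w_k\|$, over all representations (1) of $h$. Given a finite training set $X\subset\mathbb R^d$ and a noise radius $\rho>0$, a *min-cost denoiser* solves
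$$\min_h R(h)\quad\text{s.t.}\quad h(B(x,\rho))=\{x\}\ \text{ for all }x\in X. \tag{2}$$
After rescaling time, the score flow is $\mathrm dy/\mathrm dr=h(y)-y$. A point $y$ is a *stable stationary point*, or *stable point*, if $h(y)=y$, $h$ is differentiable at $y$, and every eigenvalue of $Dh(y)-I$ has negative real part. All training points are stable. We call the other stable points *virtual*.

Zeno et al. (2023) solved (2) for collinear data, for data on rays at obtuse angles (including obtuse simplices), and for the equilateral triangle. The count of $2^{N-1}$ stable points in Zeno et al. (2025) rests on these solutions. To our knowledge, it is the largest count previously established for $N$ training points.

## 3. The Score Flow on Signed Orthogonal Data

In this section $X=\{\pm e_1,\dots,\pm e_d\}$, so $N=2d$. A distribution $\pi$ on $\{\pm1\}^d$ is *three-wise independent* if $\mathbb E_\pi[ss^\top]=I$ and $\mathbb E_\pi[s_is_js_k]=0$ for all $i,j,k$, not necessarily distinct. We prove (in Appendix B.1) that these distributions parametrize the minimizers.

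**Theorem 3.1.** *Let $0<\rho\le 1/(2\sqrt d)$ and $\tau=1-\rho\sqrt d$. The minimal cost in (2) is $2d/\tau$. The min-cost denoisers are exactly the functions*
$$h_\pi(y)=\frac1\tau\Big(y-2\,\mathbb E_{s\sim\pi}\big[s\,[s^\top y-\tau]_+\big]\Big) \tag{3}$$
*with $\pi$ three-wise independent.*

The range of $\rho$ is asymptotically sharp. The coordinatewise denoiser with plateaus at $-1,0,1$ is feasible and costs $4d/(1-2\rho)$. This is below $2d/\tau$ once $\rho>1/(2\sqrt d-2)$.

If $\pi$ is uniform on the rows of a Hadamard matrix and their negatives, then $h_\pi$ is a translate of the hyperbox denoiser of Zeno et al. (2025), with $2^d$ stable points. Other minimizers behave very differently (see Appendices B.2 and B.3 for the proof).

**Theorem 3.2.** *Each statement below holds for all $\rho$ below a positive threshold that depends on $\pi$.*

1. *For every three-wise independent $\pi$, the denoiser $h_\pi$ has at most $2\cdot d!$ stable points.*
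2. *If $\pi$ is uniform on $\{\pm1\}^d$, the only stable points are the training points.*
3. *Suppose $n:=d-32(\lceil 2\log_2 d\rceil+1)\ge2$. For some three-wise independent $\pi$, the denoiser $h_\pi$ has at least $n!$ stable points that are not sums of training points.*

For example, $d=1000$ gives $328!>2^{2273}$ virtual points, whereas $2^{N-1}=2^{1999}$. Thus a denoiser with no virtual points and a denoiser with factorially many can have the same training loss and the same minimal cost.

## 4. The Score Flow of Unique Min-cost Denoisers

One might attribute Theorem 3.2 to the freedom in choosing a minimizer. We now show that the data can force super-exponentially many virtual points.

### 4.1 A Class of Analytically Solvable Datasets

Call $w$ a *sign direction* of $X$ if $w^\top x\in\{\pm1\}$ for all $x\in X$.

**Definition 4.1.** A finite set $X=-X$ is *doubly isotropic* if both of the following hold.

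- (i) $I=\sum_{\{x,x'\}}\mu_{xx'}(x-x')(x-x')^\top$, where the sum is over all pairs of distinct points of $X$ and every $\mu_{xx'}>0$.
- (ii) If $\pm w_1,\dots,\pm w_K$ are all the sign directions, then the matrices $w_kw_k^\top$ are linearly independent, and $I=\sum_kc_kw_kw_k^\top$ with every $c_k>0$.

To such a dataset we attach a polytope and a quadratic form,
$$P=\{y:|w_k^\top y|\le1\ \text{for all }k\},\qquad Q(y)=\frac12\sum_kc_k\|w_k\|(w_k^\top y)^2. \tag{4}$$

**Definition 4.2.** Let $P$ be a polytope given by a list of linear inequalities, and let $Q$ be a quadratic form. A point $v\in P$ is a *peak* of $Q$ on $P$ if the outward normals of the inequalities that are tight at $v$ form a basis, and all coefficients of $\nabla Q(v)$ in this basis are positive.

Peaks are preserved by linear changes of coordinates and by small perturbations of $Q$. Let $\operatorname{clip}$ denote the projection of $\mathbb R$ onto $[-1,1]$. The next result is proved in Appendix C.1.

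**Theorem 4.3.** *Let $X$ be doubly isotropic. For all sufficiently small $\rho$, the min-cost denoiser is unique and equals*
$$h_\rho(y)=\Lambda\sum_k\tilde c_k\,w_k\operatorname{clip}\!\big(w_k^\top y/\tau_k\big), \tag{5}$$
*where $\tau_k=1-\rho\|w_k\|$, $\tilde c_k=c_k+O(\rho)$ and $\Lambda=(\sum_k\tilde c_kw_kw_k^\top)^{-1}$. Every peak of $Q$ on $P$ is within $O(\rho)$ of a stable point of $h_\rho$.*

### 4.2 The Maximal Number of Virtual Points

We prove the following in Appendices C.2–C.4.

**Theorem 4.4.**

1. *For every sufficiently large $N$, there is a dataset of at most $N$ points whose min-cost denoiser, for all sufficiently small $\rho$, is unique and has at least $N^{N/1000}$ stable points.*
2. *For any $N\ge2$ points in any dimension and any $\rho>0$, a unique min-cost denoiser has at most $(eN^2)^{N-1}$ stable points.*

The dataset in part 1 is obtained from some vertices of a hyperbox by a linear map that can be arbitrarily close to the identity. Its denoiser has at most $N^2$ neurons. Only $2^{O(N)}$ points are combinations of the data with bounded integer coefficients, so almost none of its virtual points have that form.

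## 5. The Probability Flow

Let $h_\rho$ be the family (5), or the family (3) with $\pi$ fixed. In the latter case, set $P=\{y:s^\top y\le1\text{ for all }s\in\operatorname{supp}\pi\}$. After the time change of Zeno et al. (2025), the probability flow started at noise radius $\rho_T$ is
$$\frac{\mathrm dy_r}{\mathrm dr}=h_{\rho_Te^{-r}}(y_r)-y_r,\qquad r\ge0.$$
The polytope $P$ takes over the role of the hyperbox.

**Proposition 5.1.** *For small $\rho_T$, every trajectory converges to a point of $P$. A trajectory started at $v\in P$ ends within $O(\rho_T)$ of $v$.*

*Proof.* Let $E(y)=\mathbb E_\pi[s^\top y-1]_+^2$ for (3), and $E(y)=\frac12\sum_kc_k[|w_k^\top y|-1]_+^2$ for (5). Then $E$ is convex and vanishes exactly on the bounded set $P$. Moreover, $h_\rho(y)-y=-\nabla E(y)+O(\rho(1+\|y\|))$. Hence, for every $v\in P$,
$$\tfrac12\tfrac{\mathrm d}{\mathrm dr}\|y_r-v\|^2\le-E(y_r)+C\rho_Te^{-r}(1+\|y_r-v\|)\|y_r-v\|.$$
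Grönwall's inequality gives $1+\|y_r-v\|\le e^{C\rho_T}(1+\|y_0-v\|)$, which proves the second claim. It also makes the last term in the display integrable. So $\|y_r-v\|$ converges for every $v\in P$, and $\int_0^\infty E(y_r)\,\mathrm dr<\infty$. The trajectory therefore has a limit point $v\in P$, and converges to it. ∎

## 6. Related Work

**Memorization and Spurious Attractors.** Radhakrishnan et al. (2020) showed that trained autoencoders store their training examples as attractors. Attractors that mix stored patterns are classical in Hopfield networks (Amit et al., 1985; Gayrard, 2025), and Pham et al. (2025) observe spurious states in diffusion models. The closest work is Zeno et al. (2025), from which we take the two flows and the term "virtual point". Their results concern other datasets and remain valid. Ours show how far the conclusions can be extended.

**Representation Costs.** The function space view of weight decay was developed by Savarese et al. (2019) and Ongie et al. (2020). Zeno et al. (2023) bound the cost of a denoiser by restricting it to segments between training points, and our certificate $\mathcal L_0$ in Appendix C.1 is a weighted form of that idea. Perturbing a dual certificate to identify an exact support is standard in sparse recovery (Duval and Peyré, 2015).

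**Polytopes with Many Facets.** The polytopes $P$ of Section 5 that arise from (3) are polar to polytopes with vertices in $\{\pm1\}^d$. Bárány and Pór (2001) proved that the latter can have super-exponentially many facets, and Friedland (2026) improved the bound. Castillo and Ferroni (2026) obtained almost factorially many facets from the permutohedron. Theorem 3.2(3) uses the permutohedron for the same purpose, and we claim no new facet bound. A facet count does not suffice here, because the sign vectors must carry a three-wise independent distribution and the facets must give stable points.

The last step of our proof of the bound $2\cdot d!$ is Bárány's volume argument (see Ziegler, 2000). Appendix C.3 recovers one variable from many disjoint sets of other variables, a device from majority-logic decoding (Massey, 1963).

## 7. Discussion

**Conclusions.** Sums of training points describe the virtual points only for special geometries. For the datasets studied here, the probability flow ends on a polytope cut out by the sign directions, and the score flow can have $N^{\Omega(N)}$ attractors near its vertices. For unique minimizers, this is optimal up to the constant in the exponent. For signed orthogonal data, the cost alone does not decide whether any virtual point exists.

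**Limitations.** We keep the assumptions of one hidden layer and exact interpolation on balls. Our lower bounds hold below a noise threshold that we do not estimate, and the virtual points we construct attract weakly. We do not bound the sizes of their basins. The minimizers in Theorem 3.2(2) and (3) have exponential width, and the constant $1/1000$ is not optimized.

## A. An Optimality Certificate

Since $[t]_+=[-t]_++t$, neurons that share a hyperplane can be merged without increasing $\sum_k\|a_k\|\|w_k\|$. Every network therefore has a *reduced form*, with distinct hyperplanes and nonzero $a_k,w_k$. In this form, $Dh$ jumps by $a_kw_k^\top$ across the $k$-th hyperplane. So the hyperplanes and the numbers $\|a_k\|\|w_k\|$ are determined by $h$. It follows that $R(h)=\sum_k\|a_k\|\|w_k\|$, and that $h$ is differentiable exactly off the hyperplanes.

Call $p(y)=w^\top y-b$, with $w\ne0$, *allowed* if $|p(x)|\ge\rho\|w\|$ for all $x\in X$. A reduced network is feasible for (2) if and only if all its preactivations are allowed, and $h(x)=x$ and $Dh(x)=0$ on $X$.

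**Lemma A.1.** *Let $\mathcal L$ be a linear map from scalar functions to $\mathbb R^d$ that depends only on values and gradients on $X$ and vanishes on affine functions. Suppose $\|\mathcal L[p]_+\|\le\|w\|$ for every allowed $p$. Call a neuron $a[p]_+$ aligned if $a^\top\mathcal L[p]_+=\|a\|\|w\|$. If some feasible reduced network has only aligned neurons, then the minimizers of (2) are exactly the feasible reduced networks with this property.*

*Proof.* For a feasible $h$ with coordinates $h_i$,
$$\sum_i(\mathcal Lh_i)_i=\sum_ka_k^\top\mathcal L[p_k]_+\le R(h).$$
The left side is the same for all feasible $h$. Equality holds exactly when all neurons are aligned. ∎

## B. Proofs of Results in Section 3

### B.1 Proof of Theorem 3.1

Define
$$\mathcal Lf=\sum_{x\in X}\Big(\tfrac1\tau\,x\big(f(x)-x^\top\nabla f(x)\big)+\big(xx^\top-\tfrac1dI\big)\nabla f(x)\Big).$$
This vanishes on affine functions, because $\sum_x x=0$ and $\sum_xxx^\top=2I$.

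Let $p$ be allowed with $\|w\|=1$. Replacing $p$ by $-p$ and flipping coordinates if needed, assume $b\ge0$ and all $w_i\ge0$. Put $S=\{i:w_i>b\}$ and $\kappa=|S|/d$. Then
$$(\mathcal L[p]_+)_i=\begin{cases}(1-\kappa)w_i-b/\tau,&i\in S,\\-\kappa w_i,&i\notin S.\end{cases}$$
If $\kappa=0$, this vector is zero. Otherwise let $w_*=\min_{i\in S}w_i\le|S|^{-1/2}$. Since $p$ is allowed,
$$b\le w_*-\rho\le w_*\big(1-(1-\tau)\sqrt\kappa\big).$$

Suppose $0<\kappa<1$. Since $\tau\ge1/2$,
$$\tau(2-\kappa)-\big(1-(1-\tau)\sqrt\kappa\big)=(1-\sqrt\kappa)\big(\tau(1+\sqrt\kappa)-(1-\tau)\big)>0.$$
Thus $0\le b/\tau<(2-\kappa)w_i$ on $S$. This gives $|(\mathcal L[p]_+)_i|<w_i$ on $S$, and hence $\|\mathcal L[p]_+\|<1$.

Suppose $\kappa=1$. Then $\|\mathcal L[p]_+\|=\sqrt d\,b/\tau\le\sqrt d\,w_*\le1$. Equality requires all $w_i=1/\sqrt d$ and $b=\tau/\sqrt d$.

So the inequality of Lemma A.1 holds. Equality occurs exactly for the multiples of $s^\top y-\tau$ with $s\in\{\pm1\}^d$. These are allowed, and $\mathcal L[s^\top y-\tau]_+=-s$. The networks with allowed, aligned neurons are therefore
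$$h(y)=Vy+c-\frac2\tau\sum_s\pi_s\,s\,[s^\top y-\tau]_+,\qquad\pi_s\ge0.$$
At $x\in X$, the indicator that neuron $s$ is active equals $(1+s^\top x)/2$. Feasibility thus reads
$$\tau V=\sum_s\pi_s(1+s^\top x)ss^\top,\qquad x=c+\sum_s\pi_s(1+s^\top x)s\qquad(x\in X).$$
The parts that are odd in $x$ say that all third moments vanish and $\sum_s\pi_sss^\top=I$. That is, $\pi$ is a three-wise independent probability distribution. The even parts then say $V=I/\tau$ and $c=0$. The uniform distribution qualifies, so Lemma A.1 applies, and the cost is $2d/\tau$. ∎

### B.2 Proof of Theorem 3.2, Parts 1 and 2

Let $A(y)=\{s\in\operatorname{supp}\pi:s^\top y>\tau\}$. The point $y$ is stationary if and only if
$$(1-\tau)y=2\,\mathbb E_\pi\big[s[s^\top y-\tau]_+\big]. \tag{6}$$
Off the hyperplanes,
$$\tau\,(Dh_\pi(y)-I)=(1-\tau)I-2\sum_{s\in A(y)}\pi_sss^\top. \tag{7}$$
In particular, $A(y)$ spans $\mathbb R^d$ when $y$ is stable.

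We claim that, for small $\rho$, distinct stable points $y,y'$ give cones $\operatorname{cone}A(y)$ and $\operatorname{cone}A(y')$ with disjoint interiors. Otherwise, take counterexamples along a sequence $\rho\to0$. Passing to a subsequence, assume that $A=A(y)$ and $A'=A(y')$ are fixed, and that $(y-y')/\|y-y'\|$ tends to a unit vector $\delta$.

Subtract the two equations (6) and take the inner product with $y-y'$. Each term on the right is nonnegative because the ReLU is monotone, so
$$(1-\tau)\|y-y'\|^2\ge2\sum_{s\in A\cap A'}\pi_s\big(s^\top(y-y')\big)^2.$$
Thus $s^\top\delta=0$ on $A\cap A'$. By the definition of the two sets, $s^\top\delta\ge0$ on $A\setminus A'$ and $s^\top\delta\le0$ on $A'\setminus A$. So $\delta^\perp$ separates the cones, a contradiction.

For each stable $y$, form a simplex from the origin and a basis contained in $A(y)$. These simplices lie in $[-1,1]^d$ and have disjoint interiors. The determinant of a sign matrix is divisible by $2^{d-1}$, so each simplex has volume at least $2^{d-1}/d!$. Part 1 follows.

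For uniform $\pi$, the sets $A(\pm e_i)$ are the vertex sets of the facets of the cube. Their cones cover $\mathbb R^d$, so the claim leaves no room for another stable point. ∎

### B.3 Proof of Theorem 3.2, Part 3

Let $L=\lceil2\log_2d\rceil$ and $T=24\cdot2^L$. Split the last $d-n$ coordinates into groups $i=0,\dots,L$ of size 32. Let $\omega\in\mathbb R^{d-n}$ equal $2^i$ on group $i$.

**Lemma B.1.** *For every even integer $m$ with $0<m\le T$, there is a distribution $\nu_m$ on $\{\sigma\in\{\pm1\}^{d-n}:\sigma^\top\omega=m\}$ with mean $m\omega/\|\omega\|^2$. It is invariant under permutations within groups, and its support spans $\mathbb R^{d-n}$.*

*Proof.* Put
$$x_i=\frac m2\cdot\frac{2^i}{\sum_{l=0}^L4^l}\in[0,12],\qquad c_i=\sum_{l=i}^L2^{l-i}x_l.$$
Let $C_0=c_0=m/2$ and $C_{L+1}=0$. Let $C_1,\dots,C_L$ be independent random integers, each taking two values, with $\mathbb EC_i=c_i$ and $|C_i-c_i|\le1$.

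The digits $\delta_i=C_i-2C_{i+1}$ satisfy $\mathbb E\delta_i=x_i$, $|\delta_i|\le15$ and $\sum_i2^i\delta_i=m/2$. Given the digits, choose $\sigma$ uniformly among the sign vectors with sum $2\delta_i$ on group $i$. This gives the constraint, the mean and the invariance.

Every group contains both signs, so differences of support points span all vectors with zero group sums. Changing $C_i$ changes the digit vector by a nonzero multiple of $e_i-2e_{i-1}$. Hence the differences span $\omega^\perp$. Since $m\ne0$, the support spans the whole space. ∎

**The candidate points.** Let $m_j=T-2j(n-j)>0$ for $0\le j\le n$. Set $\lambda_j=1$ for $0<j<n$, and choose $\lambda_0=\lambda_n$ so that $\sum_j\lambda_jm_j=\|\omega\|^2$. Then $\lambda_0>0$, because $\|\omega\|^2\ge32\cdot4^L>nT$.

Define a measure $\nu$ on $\{\pm1\}^d$ as follows. For each $\xi\in\{\pm1\}^n$ with $j$ positive entries, put mass $\lambda_j\nu_{m_j}(\sigma)$ on each of $(\xi,\sigma)$ and $-(\xi,\sigma)$.

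Let $z$ be any of the $n!$ permutations of $(n-1,n-3,\dots,1-n)$, and let $v=(z,\omega)/T$. If $\xi$ has $j$ positive entries, then $|\xi^\top z|\le2j(n-j)$. The value $2j(n-j)$ is attained only by the vector $\xi^{(j)}$ that is positive on the $j$ largest entries of $z$.

Since $T>n^2$, it follows that $s^\top v\le1$ on $\operatorname{supp}\nu$. Equality holds exactly on
$$A_v=\{(\xi^{(j)},\sigma):0\le j\le n,\ \sigma\in\operatorname{supp}\nu_{m_j}\}.$$
We have $\sum_{0<j<n}\xi^{(j)}=z$ and $\xi^{(0)}=-\xi^{(n)}$. Therefore
$$\sum_{s\in A_v}\nu(s)\,s=(z,\omega)=Tv. \tag{8}$$
The set $A_v$ spans $\mathbb R^d$. Indeed, adding the elements with $j=0$ and $j=n$ shows that its span contains $\{0\}\times\mathbb R^{d-n}$, and the $\xi^{(j)}$ span $\mathbb R^n$.

**Completion to a three-wise independent distribution.** Treat the first $n$ coordinates as one more group, and let $\Sigma_g(s)$ be the sum of $s$ on group $g$. Consider the grid of group sums
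$$\mathcal G=\{-n,-n+2,\dots,n\}\times\{-8,0,8\}^{L+1}.$$
Give the first factor the law of a sum of $n$ uniform signs, and each other factor the law $(\frac14,\frac12,\frac14)$. The product law has full support and second moment matrix $\operatorname{diag}(n,32,\dots,32)$.

Each factor has at least three points, so the functions $1$ and $\Sigma_g\Sigma_{g'}$ for $g\le g'$ are linearly independent on $\mathcal G$. Any small change in their integrals can thus be realized by a positive measure on $\mathcal G$. For small $\varepsilon>0$, choose such a measure whose integrals are those of the product law minus those of $\varepsilon\nu$. Symmetrize it under negation, and lift it to a measure $\nu'$ on $\{\pm1\}^d$ that is uniform given the group sums.

Then $\pi=\varepsilon\nu+\nu'$ is a probability distribution that is invariant under negation and under permutations within groups. Its group sums have second moment matrix $\operatorname{diag}(n,32,\dots,32)$. Hence $\mathbb E_\pi ss^\top=I$ and all odd moments vanish.

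On $\operatorname{supp}\nu'$ we have $T|s^\top v|\le n^2/2+16\cdot2^L<T$. So $s^\top v<1$ on $\operatorname{supp}\pi\setminus A_v$.

**Stability.** Let
$$\alpha=\frac{\tau}{1-(1-\tau)/(2\varepsilon T)}.$$
For small $\rho$ we have $\alpha>\tau$, and $\alpha\to1$ as $\rho\to0$. So $y=\alpha v$ has $A(y)=A_v$ and lies on no hyperplane. By (8), equation (6) becomes $(1-\tau)\alpha=2\varepsilon T(\alpha-\tau)$, which holds. Since $A_v$ spans, the matrix (7) is negative definite for small $\rho$.

This gives $n!$ stable points. They are nonzero and all their coordinates lie in $(-1,1)$, so none is a sum of training points. ∎

## C. Proofs of Results in Section 4

### C.1 Proof of Theorem 4.3

**Step 1: the coefficients.** For $\tilde c$ near $c$, let $\Lambda=(\sum_k\tilde c_kw_kw_k^\top)^{-1}$. At $c$, the map $\tilde c\mapsto(\|\Lambda w_k\|^2)_k$ has Jacobian $-2((w_k^\top w_l)^2)_{k,l}$. This is a nonzero multiple of the Gram matrix of the $w_kw_k^\top$, so it is invertible. The inverse function theorem gives $\tilde c=c+O(\rho)$ with
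$$\tau_k\|\Lambda w_k\|=\|w_k\|\quad\text{for all }k. \tag{9}$$

**Step 2: the certificate.** Let $\Sigma=\sum_xxx^\top$, and define
$$\begin{aligned}\mathcal L_0f&=\sum_{\{x,x'\}}\mu_{xx'}(x-x')\Big(2f(x)-2f(x')-(\nabla f(x)+\nabla f(x'))^\top(x-x')\Big),\\ \mathcal L_1f&=2\Sigma^{-1}\sum_xx\big(f(x)-x^\top\nabla f(x)\big),\\ \mathcal L&=\mathcal L_0+(\Lambda-I)\mathcal L_1.\end{aligned}$$
All three vanish on affine functions. For an allowed $p$, let $S=\{x\in X:p(x)>0\}$, and write $\sum_{\rm cut}$ for the sum over $x\in S$ and $x'\notin S$. Then
$$\mathcal L_0[p]_+=\sum_{\rm cut}\mu_{xx'}(x-x')\big(p(x)+p(x')\big),\qquad\mathcal L_1[p]_+=-2b\,\Sigma^{-1}\sum_{x\in S}x. \tag{10}$$
By (i), $\|w\|^2=\sum_{\{x,x'\}}\mu_{xx'}(p(x)-p(x'))^2$. Also by (i) and Cauchy–Schwarz, $\|\mathcal L_0[p]_+\|^2\le\sum_{\rm cut}\mu_{xx'}(p(x)+p(x'))^2$. Combining these,
$$\|\mathcal L_0[p]_+\|^2\le\|w\|^2-\sum_{\rm uncut}\mu_{xx'}(p(x)-p(x'))^2-4\sum_{\rm cut}\mu_{xx'}|p(x)p(x')|. \tag{11}$$

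If $S=\{x:w_k^\top x=1\}$, then $\sum_{x\in S}x=\frac12\Sigma w_k$, and (i) gives
$$w_k=2\sum_{\rm cut}\mu_{xx'}(x-x'). \tag{12}$$
Hence $\mathcal L[w_k^\top y-\tau_k]_+=-\tau_k\Lambda w_k$, which has norm $\|w_k\|$ by (9). The same holds with $-w_k$ in place of $w_k$. These $2K$ preactivations are allowed.

**Step 3: all other hyperplanes give strict inequality.** We claim that, for small $\rho$, every allowed $p$ with $\|\mathcal L[p]_+\|\ge\|w\|$ is a multiple of some $\pm w_k^\top y-\tau_k$.

Suppose not, and take counterexamples with $\|w\|=1$ along a sequence $\rho\to0$. Each $S$ is a nonempty proper subset of $X$, since otherwise $\mathcal L[p]_+=0$. So $b$ is bounded. Pass to a subsequence on which $S$ is fixed and $p$ converges.

Since $\Lambda\to I$, both sums in (11) vanish in the limit. The limit of $p$ is thus constant on $S$, constant on its complement, and zero on one of them. The two constants differ because the differences of $X$ span $\mathbb R^d$. Replacing $p$ by $-p$ if needed, assume that the limit is zero on $S$.

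Since $X=-X$, the limit is a positive multiple of $w_k^\top y-1$ for some $k$ and some choice of the sign of $w_k$. Moreover, $S=\{x:w_k^\top x=1\}$. Rescale the sequence so that
$$p(y)=(w_k+\delta)^\top y-\tau_k,\qquad0\ne\delta\to0.$$
By (10), $\mathcal L[p]_+=-\tau_k\Lambda w_k+\sum_{\rm cut}\mu_{xx'}(x-x')(x+x')^\top\delta$. Now use (9), (12), the limit $\tau_k\Lambda\to I$, and the fact that $w_k^\top(x-x')=2$ on cut pairs:
$$\begin{aligned}\|\mathcal L[p]_+\|^2-\|w_k+\delta\|^2&=-4\sum_{\rm cut}\mu_{xx'}(x+x')^\top\delta-2w_k^\top\delta+o(\|\delta\|)\\&=-8\sum_{\rm cut}\mu_{xx'}\,x^\top\delta+o(\|\delta\|).\end{aligned}$$
For $x\in S$, being allowed means $\rho\|w_k\|+x^\top\delta\ge\rho\|w_k+\delta\|$. So $x^\top\delta\ge-\rho\|\delta\|$, and hence $x^\top\delta\ge|x^\top\delta|-2\rho\|\delta\|$. Since $S\cup-S=X$, the set $S$ spans $\mathbb R^d$. The last display is therefore eventually negative, a contradiction.

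**Step 4: the minimizer.** By Steps 2 and 3, the networks with allowed, aligned neurons are
$$h(y)=Vy+c-\sum_k\frac{\Lambda w_k}{\tau_k}\Big(\alpha_k^+[w_k^\top y-\tau_k]_+-\alpha_k^-[-w_k^\top y-\tau_k]_+\Big),\qquad\alpha_k^\pm\ge0.$$
If $h$ is feasible and $x\in X$, then $Dh(x)=Dh(-x)$ gives
$$\sum_k\tau_k^{-1}(\alpha_k^+-\alpha_k^-)(w_k^\top x)\,w_kw_k^\top=0.$$
So $\alpha_k^+=\alpha_k^-=:\alpha_k$. The condition $Dh(x)=0$ then determines $V$, and
$$h(y)=c+\Lambda\sum_k\alpha_kw_k\operatorname{clip}(w_k^\top y/\tau_k).$$
On $X$ this equals $c+\Lambda\sum_k\alpha_kw_kw_k^\top x$. It is feasible exactly when the constant term is zero and $\alpha=\tilde c$. By Lemma A.1, (5) is the unique minimizer.

**Step 5: peaks give stable points.** Let $v$ be a peak. Choose signs so that the tight inequalities are $w_k^\top v=1$ for $k\in\mathcal I$. Write $\nabla Q(v)=\sum_{k\in\mathcal I}\lambda_kw_k$ with $\lambda_k>0$.

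Consider the open region where $w_k^\top y>\tau_k$ for $k\in\mathcal I$ and $|w_k^\top y|<\tau_k$ for $k\notin\mathcal I$. There,
$$\Lambda^{-1}(h_\rho(y)-y)=\sum_{k\in\mathcal I}\tilde c_k(1-w_k^\top y)w_k+\rho\sum_{k\notin\mathcal I}\frac{\tilde c_k\|w_k\|}{\tau_k}(w_k^\top y)w_k.$$
As $\rho\to0$, the matrix $Dh_\rho-I$ in this region tends to $-\sum_{k\in\mathcal I}c_kw_kw_k^\top$, which is negative definite. The affine expression on the right thus has a unique zero $v+\rho z_\rho$. Moreover $z_\rho\to z$, where
$$\sum_{k\in\mathcal I}c_k(w_k^\top z)w_k=\sum_{k\notin\mathcal I}c_k\|w_k\|(w_k^\top v)w_k=\sum_{k\in\mathcal I}(\lambda_k-c_k\|w_k\|)w_k.$$
So $w_k^\top z>-\|w_k\|$ for $k\in\mathcal I$. For small $\rho$, the zero therefore lies in the region and is a stable point. ∎

### C.2 Realizing a Set System by a Dataset

Write $z(S)=\sum_{i\in S}z_i$. The next lemma spends $O(n)$ training points per copy of an $n$-dimensional polytope, however many inequalities define it, once there are enough copies.

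**Lemma C.1.** *Let $S_1,\dots,S_m\subseteq[n]$ be nonempty. Put $\beta_j=1$ if $|S_j|$ is even and $\beta_j=0$ otherwise, and let*
$$P_0=\{z\in[-1,1]^n:|z(S_j)+\beta_j|\le1\text{ for all }j\}.$$
*Suppose $\frac12\sum_i\gamma_iz_i^2$, with all $\gamma_i>0$, has at least $W$ peaks on $P_0$. Then for every integer $B\ge(9mn)^2$ there is a doubly isotropic dataset of at most $(8n+18)B$ points for which $Q$ has at least $W^B$ peaks on $P$.*

*Proof.* **Construction.** We use $B$ *blocks* of coordinates $y_{bi}$, with $b\in[B]$ and $0\le i\le n$. We also use $m$ *dials* $u_j\in\mathbb R^{7|S_j|}$, which are shared by all blocks. Define the linear forms
$$f_{bj}=y_{b0}+\sum_{i\in S_j}y_{bi}+\sum_su_{js}.$$
We identify forms with their coefficient vectors. A sign vector is *admissible* if every $f_{bj}$ equals $\pm1$ on it.

The *diagonal space* consists of the vectors whose blocks are all equal. It has coordinates $y_i$ and $u_{js}$, and dimension $d_0\le9mn$. On it, $f_{bj}$ restricts to a form $f_j$. Let $\Delta$ be the set of admissible vectors in this space. It has two properties:

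- The tuple $(y_0,\dots,y_n,f_1,\dots,f_m)$ takes every sign pattern on $\Delta$. Indeed, the required sum of dial $j$ has the parity of $|S_j|$ and absolute value at most $|S_j|+2\le7|S_j|-4$.
- By the same bound, every dial of every point of $\Delta$ has at least two entries of each sign. These entries can be permuted freely.

A *base point* is an admissible vector with all $y_{bi}=-1$ and all $f_{bj}=-1$. Its $j$-th dial has $3|S_j|$ negative entries. Choose three base points such that every coordinate is negative in at least one of them, and call the first $x^0$. Let $X_0$ consist of the following admissible vectors and their negatives.

- (a) The three base points, and every vector obtained from one of them by flipping one negative entry.
- (b) For $b\in[B]$ and $i\in[n]$, the vector obtained from $x^0$ by flipping $y_{bi}$ and all $y_{b'0}$ with $b'\ne b$.
- (c) At most $d_0^2$ points of $\Delta$ whose matrices $xx^\top$ span the same space as those of all of $\Delta$.
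- (d) For each difference of two points of $\Delta$ that has exactly two nonzero diagonal coordinates, taken up to sign, one pair of points of $\Delta$ that realizes it.

These lists have at most $3(n+2)B$, $nB$, $B$ and $2B$ members, respectively. So $|X_0|\le(8n+18)B$.

**Claim 1.** *A linear form $f$ on the diagonal space that equals $\pm1$ on $\Delta$ is one of $\pm y_i$, $\pm u_{js}$, $\pm f_j$.*

Suppose first that the coefficients of $f$ are constant on each dial. Then $f$ is a combination of the $y_i$ and the $f_j$, which take all sign patterns. A linear form that equals $\pm1$ on a full cube is a signed coordinate, so the claim holds. We also note that a form vanishing on $\Delta$ is zero, since swaps within a dial force its coefficients to be constant there.

Now suppose the coefficients are not constant on dial $j$. Swapping two opposite entries changes $f$ by $0$ or $\pm2$. So the coefficients on this dial take exactly two values, which differ by 1. If both values occurred at least twice, a double swap would change $f$ by 4.

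Hence $f=\pm u_{js}+g$ for some $s$, where $g$ is invariant under permutations of dial $j$. Such permutations can give $u_{js}$ either sign, so both $g+1$ and $g-1$ lie in $\{\pm1\}$ on $\Delta$. Thus $g=0$.

**Claim 2.** *Up to sign, the sign directions of $X_0$ are the coordinates and the $f_{bj}$. Their outer products are linearly independent.*

Let $f$ be a sign direction with $f(x^0)=-1$. By (a), its coefficients $\alpha_{bi}$ on the $y_{bi}$ lie in $\{0,1\}$. The quadratic form $f^2-y_0^2$ on the diagonal space vanishes on the points (c), hence on $\Delta$. So Claim 1 applies to the restriction of $f$, whose coefficient on $y_i$ is $\sum_b\alpha_{bi}\ge0$.

If the restriction is $\pm u_{js}$ or $\pm y_i$, then $f$ is a signed coordinate. Otherwise it is $+f_j$. In that case, each $i\in S_j\cup\{0\}$ has a unique block $b(i)$ with $\alpha_{b(i),i}=1$, and all other $\alpha_{bi}$ vanish. If $b(i)\ne b(0)$, then $f=3$ at the point (b) indexed by $(b(i),i)$. So all these blocks coincide, and $f=f_{b(0)j}$.

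For independence, observe that only $f_{bj}f_{bj}^\top$ has a nonzero entry at position $(y_{b0},u_{j1})$.

**The metric.** Give the coordinate $y_{bi}$, for $i\ge1$, the weight $\gamma_i$. Give all other coordinates a weight $\Gamma>0$, to be chosen below. Let $\gamma_e$ denote the weight of coordinate $e$, and set
$$G_\varepsilon=\operatorname{diag}(\gamma_e^2)+\varepsilon\sum_{b,j}f_{bj}f_{bj}^\top.$$

**Claim 3.** *For small $\varepsilon>0$, the matrix $G_\varepsilon^{-1}$ is a combination, with all coefficients positive, of the matrices $(x-x')(x-x')^\top$ over pairs in $X_0$.*

Write $M[z]=z^\top Mz$. Consider the polyhedral cone of symmetric matrices $M$ with $M[x-x']\ge0$ for all pairs. It suffices to show that each nonzero $M$ in this cone satisfies $\langle M,G_\varepsilon^{-1}\rangle>0$ for small $\varepsilon>0$. Indeed, one $\varepsilon$ then works for a finite set of generators. The inequalities persist after subtracting a small multiple of $\sum(x-x')(x-x')^\top$ from $G_\varepsilon^{-1}$, and Farkas' lemma gives the claim.

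By (a), the diagonal of $M$ is nonnegative. If it is nonzero, then $\langle M,G_0^{-1}\rangle>0$ and we are done. So assume it is zero. We then have the following.

1. By (a), $M_{ee'}\le0$ whenever $e$ is a block coordinate, since $2(e-e')$ is a difference of two points.
2. By (d), the same holds when $e$ and $e'$ lie in the same dial.
3. If $e$ and $e'$ lie in different dials, both $2(e+e')$ and $2(e-e')$ occur in (d). So $M_{ee'}=0$.
4. Let $i\notin S_j\cup\{0\}$, and let $e'$ lie in dial $j$. At a base point where $e'$ is negative, we can flip $e'$ and all $y_{bi}$, $b\in[B]$, and remain in $\Delta$. By (d) and item 1, the entries of $M$ between $e'$ and the $y_{bi}$ are zero.

Thus all entries of $M$ are nonpositive, and
$$\langle M,G_\varepsilon^{-1}\rangle=-\varepsilon\sum_{b,j}M[G_0^{-1}f_{bj}]+O(\varepsilon^2).$$
The coefficient of $\varepsilon$ is positive unless $M$ vanishes on every pair of coordinates in the support of some $f_{bj}$. In that case, items 3 and 4 show that $M$ is supported on pairs of block coordinates. Then $M[x^0]$ is the sum of all entries of $M$. It is nonnegative because $2x^0=x^0-(-x^0)$. This forces $M=0$, which was excluded.

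**Conclusion.** Let $X=G_\varepsilon^{1/2}X_0$. Claim 3 gives condition (i). The sign directions of $X$ are $\pm G_\varepsilon^{-1/2}f$, with $f$ as in Claim 2. Condition (ii) holds with coefficients $\gamma_e^2$ and $\varepsilon$. Pulling (4) back by $G_\varepsilon^{1/2}$, the polytope and the form become
$$\{x:\|x\|_\infty\le1,\ |f_{bj}(x)|\le1\text{ for all }b,j\}\qquad\text{and}\qquad\tfrac12\sum_e\gamma_ex_e^2+O(\varepsilon)\|x\|^2.$$

Choose a peak of $P_0$ in each block. Set all $y_{b0}=1$, and set $u_j$ to a sign vector with sum $\beta_j-1$. The tight inequalities are those of the chosen peaks, together with one cube inequality for each $y_{b0}$ and each $u_{js}$. Their normals form a block triangular basis.

For the limiting form, the coefficients of the gradient on the first kind of inequality are those of the chosen peaks. On the second kind, they equal $\Gamma$ plus quantities that do not depend on $\Gamma$. Take $\Gamma$ large and then $\varepsilon$ small. All $W^B$ choices are then peaks. ∎

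### C.3 Proof of Theorem 4.4, Part 1

We build a set system whose polytope has a face that contains many vertices of a product of polygons. Let $p$ be a large prime, $q=\lfloor\sqrt p/40\rfloor$ and $\phi=10/\sqrt p$.

**A polygon with small integer normals.** For $0\le k\le q$, let $\theta_k=\pi/4+k\phi<\pi/3$. Choose $\nu_k\in\mathbb Z^2$ with odd coordinate sum, within distance 1 of $p(\cos\theta_k,\sin\theta_k)$. Its coordinates $\nu_k^1,\nu_k^2$ lie in $[1,p]$.

For $1\le k\le q$, let $\eta_k$ be the unit normal of the segment $[\nu_{k-1},\nu_k]$ that points away from the origin. The segment has length $(10+o(1))\sqrt p$. So the angle of $\eta_k$ is within $\phi/10$ of $\theta_k-\phi/2$. The angle of each $\nu_l$ is within $\phi/10$ of $\theta_l$. Moreover,
$$\eta_k^\top\nu_k\ge p\cos(0.6\phi)-1,\qquad0<\eta_k^\top\nu_l\le p\cos(1.4\phi)+1\quad(l\ne k-1,k).$$
Since $p(\cos(0.6\phi)-\cos(1.4\phi))\to80$, the point $\xi_k=\eta_k/(\eta_k^\top\nu_k)$ has the following properties for large $p$.

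- $\nu_l^\top\xi_k=1$ for $l\in\{k-1,k\}$, and $0<\nu_l^\top\xi_k<1$ for all other $l$.
- $\xi_k$ is a combination of $\nu_{k-1}$ and $\nu_k$ with positive coefficients.
- $\|\xi_k\|_\infty<1/p$, because $\|\eta_k\|_\infty\le\sin(\pi/3)$ and $\eta_k^\top\nu_k\ge p-19$.

**Replacing integer coefficients by sets.** For $c\in\{1,2\}$, take a variable $z_t^c$ for each point $t=(t_1,t_2)\in\mathbb Z_p^2$, and a variable $z_\ell^c$ for each nonvertical line $\ell$. There are $n=4p^2$ variables. Write $z_t=(z_t^1,z_t^2)$ and
$$F_\ell^c=z_\ell^c+\sum_{t\in\ell}z_t^c.$$
The set system has two kinds of sets.

The first kind are the supports of the $F_\ell^c$. They have even size $p+1$, so they impose $-2\le F_\ell^c\le0$.

For the second kind, fix $t$ and $0\le k\le q$. For each $c$, take the $\nu_k^c$ lines through $t$ with slopes $t_1,t_1+1,\dots,t_1+\nu_k^c-1$. Let $S_{t,k}$ be the union of the supports of the corresponding forms $F_\ell^c$, with $z_t^1$ and $z_t^2$ removed. Distinct lines through $t$ meet only at $t$. So $|S_{t,k}|=p(\nu_k^1+\nu_k^2)$ is odd, and
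$$-z(S_{t,k})=\nu_k^\top z_t-\sum F_\ell^c, \tag{13}$$
where the sum runs over the chosen forms. This set imposes $|z(S_{t,k})|\le1$. In total there are $m=(q+3)p^2\le p^3$ sets.

**Counting peaks.** Choose $k(t)\in[q]$ for every $t$. Put $z_t=\xi_{k(t)}$, and define the line variables by $F_\ell^c=0$. All coordinates then lie in $(-1,1)$.

The tight inequalities are exactly the $2p^2$ inequalities $F_\ell^c\le0$ and the $2p^2$ inequalities $-z(S_{t,l})\le1$ with $l\in\{k(t)-1,k(t)\}$. By (13), their normals form a basis.

Give the point variables weight 1 and, at first, the line variables weight 0. The differential of the quadratic form at our point is then the linear form $\sum_t\xi_{k(t)}^\top z_t$. By (13) and the second property of $\xi_k$, its coefficient on each tight form $-z(S_{t,l})$ is positive.

Its coefficient on each $F_\ell^c$ is positive too. Indeed, $\ell$ contains a point $t$ whose first coordinate equals the slope of $\ell$, and $F_\ell^c$ occurs in (13) for this $t$ and every $k$.

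By continuity, all coefficients stay positive when the line variables get a small positive weight. We obtain $W=q^{p^2}$ peaks.

**Choice of parameters.** Given a large $N$, choose a prime $p\in[N^{1/13},2N^{1/13}]$, and let $B=\lfloor N/(32p^2+18)\rfloor$. Then $B$ has order $p^{11}$, while $(9mn)^2\le1296p^{10}$. Lemma C.1 gives a doubly isotropic dataset of at most $N$ points with at least
$$q^{p^2B}=N^{(1-o(1))N/832}\ge N^{N/1000}$$
peaks. For small $\rho$, Theorem 4.3 turns these into distinct stable points of the unique minimizer. ∎

### C.4 Proof of Theorem 4.4, Part 2

Translate so that $0\in X$. Let $\Pi$ be the orthogonal projection onto the span of $X$, which has dimension $d'\le N-1$. If $h$ is the unique minimizer, then $\Pi h(\Pi y)$ is feasible and has no larger cost, so it equals $h(y)$ (compare Zeno et al., 2023, Theorem 2). All stationary points, and all weights $a_k,w_k$ of the reduced form, therefore lie in the span.

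Suppose the reduced form has more than $K_0=Nd'(d'+1)$ neurons. The values and Jacobians of a neuron on $X$ are described by $K_0$ numbers. So some nontrivial combination $g=\sum_k\theta_ka_k[p_k]_+$ has zero value and zero Jacobian on $X$. Since every $p_k$ is allowed, $g$ vanishes on the balls. For small $\varepsilon$, the distinct networks $h\pm\varepsilon g$ are feasible, and their costs average to $R(h)$. This contradicts uniqueness.

The hyperplanes thus cut the span into at most
$$\sum_{i\le d'}\binom{K_0}{i}\le\Big(\frac{eK_0}{d'}\Big)^{d'}\le(eN^2)^{N-1}$$
open cells. Every stable point lies in an open cell on which $h(y)-y$ is affine with invertible Jacobian. Each cell therefore contains at most one stable point. ∎
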